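# Concentration and Significance of Block Structures in Arbitrary Binary Matrices with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent itemset mining searches a binary matrix for submatrices of 1s. When the entries are independent and identically distributed, the size of the largest square submatrix of 1s is known to be essentially deterministic. We show that noise alone has nearly the same effect, whatever the structure of the data. Take any binary matrix with $n$ columns and flip its entries independently with a fixed probability. Then the size of the largest square submatrix of 1s fluctuates by $O(\log^* n)$, with exponential tails, where $\log^*$ is the iterated logarithm. For $n\times n$ matrices, the general bound previously available was $O(\sqrt{\log n})$. The result follows from a nearly dimension-free isoperimetric inequality that holds for every family of submatrices. We also show that, for every underlying $n\times n$ matrix, an optimized union bound locates the size to within $O(\log\log n)$.

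## 1 Introduction

In frequent itemset mining (FIM) [1], the data form a binary matrix whose rows are transactions and whose columns are items. An itemset, together with transactions that contain it, is a submatrix of 1s. A large matrix has many such submatrices by chance. To interpret the output of an FIM algorithm, one needs to know how large these chance submatrices are and how much their size varies.

Sun and Nobel [12, 13] studied the side length $M$ of the largest square submatrix of 1s. For a square matrix with i.i.d. Bernoulli entries, they located $M$ to within three values. They also considered the noise model $\mathbf Y=\mathbf X\oplus\mathbf Z$, in which an arbitrary matrix $\mathbf X$ is observed after independent bit flips, and showed that $M(\mathbf Y)$ is at most logarithmic. Real data have popular items, long transactions and overlapping blocks, so the case of general $\mathbf X$ is the one of interest. This paper addresses three questions about it.

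The first concerns concentration. We show that for every $\mathbf X$, the fluctuations of $M(\mathbf Y)$ are $O(\log^* n)$. Here $\log^* n$ is the number of times that $\log_2$ must be applied to $n$ to reach a value at most 1, so $\log^* n\le5$ for $n\le 2^{65536}$. We assume only that the entries are independent and that each is 0 with probability bounded below.

The second question is whether square submatrices are special. They are not. Fix any family of submatrices, of any shapes. If some member consists of 1s with probability at least $\epsilon$, then with probability at least $1-\epsilon$ some member does so after $O(\log^* n+\log(1/\epsilon))$ of its rows and columns are deleted. This isoperimetric inequality is our main result.

The third question concerns significance. In the i.i.d. case, the union (Bonferroni) bound gives the correct threshold for $M$. We show that for every $n\times n$ matrix $\mathbf X$, the best union bound gives the correct threshold to within $O(\log\log n)$.

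### 1.1 Overview

Section 2 states the concentration results and compares them with earlier work. Section 3 proves the isoperimetric inequality. Section 4 treats significance. Proofs of the lemmas are in the Appendix.

## 2 Frequent Itemsets in Noisy Matrices

Throughout, $0<p\le 1/2$ and $q=1-p$.

**Definition:** A random binary matrix $\mathbf Y=\{y_{ij}\}$ is *$p$-noisy* if its entries are independent and $P(y_{ij}=1)\le q$ for all $i,j$.

If $\mathbf X$ is any fixed binary matrix and $\mathbf Z$ has i.i.d. Bernoulli($p$) entries, then the modulo 2 sum $\mathbf X\oplus\mathbf Z$ is $p$-noisy. The definition also covers block models, models with given row and column effects, and matrices with structural zeros.

### 2.1 Square Submatrices of 1s

**Definition:** $M(\mathbf Y)$ is the largest $k\ge0$ such that $\mathbf Y$ has a $k\times k$ submatrix of 1s. We write $\mu$ for an integer median of $M(\mathbf Y)$.

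**Theorem 1** *Let $\mathbf Y$ be a $p$-noisy $m\times n$ matrix, and let*
$$w=\frac{300}{p}\Big(\ln 3\cdot\log^* n+\ln\frac2p\Big).$$
*Then for every $t\ge0$,*
$$P\{M(\mathbf Y)\ge\mu+w+t\}\le e^{-pt/3}\qquad\text{and}\qquad P\{M(\mathbf Y)\le\mu-w-t\}\le e^{-pt/300}.$$

For fixed $p$, the standard deviation of $M(\mathbf X\oplus\mathbf Z)$ is therefore $O(\log^* n)$, uniformly in $\mathbf X$ and in the number of rows.

Earlier results of comparable precision rest on moment calculations in specific models. Bollobás and Erdős [3] and Matula [9] treated cliques in homogeneous random graphs, and Sun and Nobel [12, 13] treated i.i.d. matrices. Bogerd, Castro and van der Hofstad [2] proved two-point concentration of the clique number for edge probabilities of rank one. Doležal, Hladký and Máthé [5] found the first-order asymptotics of the clique and biclique numbers of graphs sampled from a fixed kernel.

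For arbitrary entry probabilities, the best earlier bound that we know of comes from Talagrand's convex distance inequality [14], [6, Theorem 2.29]. It gives fluctuations $O(\sqrt\mu)$, which is $O(\sqrt{\log n})$ for noisy $n\times n$ matrices. Without the noise assumption, $O(\sqrt\mu)$ is sharp. Indeed, let all off-diagonal entries be 1 and let the diagonal entries be fair coin flips. If $z$ of the flips are 0, then $M=n-\lceil z/2\rceil$, which fluctuates on the scale $\sqrt n$.

### 2.2 General Families of Submatrices

A *line* is a row or a column. A *block* is a set of lines, identified with the submatrix in which its rows and columns cross. Unions, intersections and cardinalities of blocks refer to sets of lines. A block is *full* in a matrix if all its entries are 1. In particular, a block with no rows or no columns is always full.

**Definition:** For a nonempty family $\mathcal K$ of blocks, let $A_{\mathcal K}$ be the event that some member of $\mathcal K$ is full in $\mathbf Y$, and let
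$$D_{\mathcal K}=\min\{|S| : K\setminus S\text{ is full in }\mathbf Y\text{ for some }K\in\mathcal K\},$$
where $S$ ranges over sets of lines.

Changing the entries of a single line changes $D_{\mathcal K}$ by at most 1.

**Theorem 2** *For every $p$-noisy $m\times n$ matrix and every nonempty family $\mathcal K$ of blocks,*
$$P(A_{\mathcal K})^{1/100}\;E\,e^{pD_{\mathcal K}/300}\ \le\ \frac{3^{\log^* n}}{p}.$$

For an arbitrary event in a product space, the corresponding inequality for the Hamming distance has a right-hand side exponential in the dimension [14, Section 2.2]. Theorem 2 says that, for events witnessed by blocks, the dimension almost disappears.

**Proof of Theorem 1:** Let $\mathcal K$ consist of all $k\times k$ blocks. Then $A_{\mathcal K}=\{M\ge k\}$ and $D_{\mathcal K}\ge k-M$. Note that $e^{pw/300}=2\cdot3^{\log^*n}/p$.

For the upper tail take $k=\lceil\mu+w+t\rceil$, which we may assume is at most $\min(m,n)$. With probability at least $1/2$ we have $D_{\mathcal K}\ge w+t$. Theorem 2 then gives $P(M\ge k)^{1/100}\le e^{-pt/300}$.

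For the lower tail take $k=\mu$, so that $P(A_{\mathcal K})\ge1/2$. Theorem 2 and Markov's inequality give $P(D_{\mathcal K}\ge w+t)\le e^{-pt/300}$. ∎

Taking $\mathcal K$ to be all $a\times b$ blocks and applying Markov's inequality gives a statement about itemsets of any size and support.

**Corollary 1** *Suppose that a $p$-noisy $m\times n$ matrix contains an $a\times b$ submatrix of 1s with probability at least $\epsilon>0$. Let $t<\min(a,b)$ be an integer with $t\ge w+(600/p)\ln(1/\epsilon)$. Then the matrix contains an $(a-t)\times(b-t)$ submatrix of 1s with probability at least $1-\epsilon$.*

## 3 Concentration

This section proves Theorem 2. Set $\alpha=1/100$ and $\beta=p/300$. An *instance* consists of a $p$-noisy matrix of any dimensions, possibly with no rows or no columns, and a nonempty family $\mathcal K$ of blocks. Its *value* is
$$\Psi=P(A_{\mathcal K})^{\alpha}\,E\,e^{\beta D_{\mathcal K}}.$$

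**Definition:** A *pool* for $\mathcal K$ is a set of lines, either all rows or all columns, that meets every member of $\mathcal K$. For real $N\ge1$, let $\Gamma(N)$ be the supremum of $\Psi$ over instances having a pool of size at most $N$.

A row of a full block acts as a random filter on the columns that the block can use. Deleting the row removes the filter, and this creates slack in the supply of columns. We use the slack to trade a pool of $N$ rows for a pool of $O(\log^2N)$ columns, at the cost of a constant factor in $\Psi$. We then transpose and repeat.

Two lemmas are needed. The first ends the recursion. It rests on a variant of Talagrand's dimension-free inequality for two product measures [14, Theorem 2.3.4], proved by his induction method.

**Lemma 1** *If $\mathcal K$ has a pool of size at most $N$ and $P(A_{\mathcal K})>0$, then*
$$E\,e^{\beta D_{\mathcal K}}\le\big(2N/P(A_{\mathcal K})\big)^{1/300}.$$
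*In particular, $\Gamma(N)\le(2N)^{1/300}$.*

The second lemma replaces the indicator of $A_{\mathcal K}$ by a function on which the columns have small total influence. For a matrix $y$ and a set $S$ of columns, let $y^S$ be $y$ with the columns in $S$ set to zero.

**Lemma 2** *Let $N\ge2$. Suppose that $\mathcal K$ has a pool of at most $N$ rows and that $P(A_{\mathcal K})\ge1/N$. Let*
$$\mathcal K'=\{K\setminus\{v\} : K\in\mathcal K,\ v\in K\text{ a row of the pool}\},\qquad I=\frac{4\log_2N}{p}.$$
*Then there is a function $G$ from $m\times n$ binary matrices to $[0,1]$ such that, for all $y$ and $S$:*

*(a) $E\,G(\mathbf Y)\ge P(A_{\mathcal K})/4$;*

*(b) $G(y)=0$ if no member of $\mathcal K'$ is full in $y$;*

*(c) $G(y)=G(y^S)$ if no member of $\mathcal K'$ that meets $S$ is full in $y$;*

*(d) $\sum_u|G(y)-G(y^{\{u\}})|\le I$, where $u$ ranges over the columns.*

**Proposition 1** *For every $N\ge2$,*
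$$\Gamma(N)\le3\max\Big\{2,\ \Gamma\big(640\,p^{-2}\log_2^2N\big)\Big\}.$$

**Proof:** Consider an instance with a pool of size at most $N$. By transposing, we may assume that the pool consists of rows. If $P(A_{\mathcal K})=0$ then $\Psi=0$. If $0<P(A_{\mathcal K})<1/N$, then Lemma 1 gives
$$\Psi\le P(A_{\mathcal K})^{1/100}\big(2/P(A_{\mathcal K})^2\big)^{1/300}\le2.$$
Otherwise take $\mathcal K'$, $I$ and $G$ from Lemma 2, and write $D=D_{\mathcal K}$.

*Step 1: An extremal state.* A *state* is a specification, of positive probability, of the first $t$ rows of $\mathbf Y$, for some $0\le t\le m$. Choose a state that maximizes
$$E[G\mid\text{state}]^{\alpha}\;E[e^{\beta D}\mid\text{state}].$$
Let it specify $t_0$ rows, and call the two conditional expectations $g$ and $\varphi$. Comparing with the empty state and using (a), we get $g>0$ and
$$\Psi\le4^{\alpha}g^{\alpha}\varphi. \tag{1}$$
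If $\varphi\le2e^\beta$ then $\Psi\le3$, so assume $\varphi>2e^\beta$.

From now on, $P$ and $E$ are conditional on the chosen state. For $t_0\le t\le m$, let $\mathcal F_t$ be generated by the first $t$ rows, and define the martingales
$$G_t=E[G(\mathbf Y)\mid\mathcal F_t],\qquad \Phi_t=E[e^{\beta D}\mid\mathcal F_t].$$
They start at $g$ and $\varphi$. By the choice of state, and because one row changes $D$ by at most 1, almost surely
$$G_t^{\alpha}\,\Phi_t\le g^{\alpha}\varphi\qquad\text{and}\qquad e^{-\beta}\le\Phi_{t+1}/\Phi_t\le e^{\beta}. \tag{2}$$
Let $Q$ be the probability measure with density $G(\mathbf Y)/g$ with respect to $P$.

*Step 2: Under $Q$, the martingale $G_t$ is likely to grow.* Let $\tau$ be the first $t$ at which
$$G_t\ge6g,\qquad\text{or}\qquad G_t\le g/4,\qquad\text{or}\qquad\Phi_t\le\varphi/2.$$
None of these holds at $t_0$. At $t=m$, property (b) shows that either $G_m=0$, or $D\le1$ and hence $\Phi_m\le e^\beta<\varphi/2$. Thus $t_0<\tau\le m$.

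Since $G_{\tau-1}>g/4$ and $\Phi_{\tau-1}>\varphi/2$, it follows from (2) that
$$e^{-\beta}\varphi/2\ \le\ \Phi_\tau\ \le\ e^{\beta}4^{\alpha}\varphi\ \le\ 1.02\,\varphi. \tag{3}$$
As $E\Phi_\tau=\varphi$, Markov's inequality applied to $1.02\varphi-\Phi_\tau$ gives $P(\Phi_\tau\le\varphi/2)\le1/26$. For $B\in\mathcal F_\tau$ we have $Q(B)=E[G_\tau1_B]/g$. Therefore
$$Q(G_\tau<6g)\ \le\ Q(G_\tau\le g/4)+Q(G_\tau<6g,\ \Phi_\tau\le\varphi/2)\ \le\ \frac14+\frac6{26}\ <\ \frac12. \tag{4}$$

*Step 3: A version of $G_t$ that is robust to the loss of columns is unlikely to grow.* Let $\theta=g^2/(8I)$, and define
$$V_t=\min_S\Big\{E[G(\mathbf Y^S)\mid\mathcal F_t]+\theta|S|\Big\},$$
where $S$ ranges over sets of columns. The conditional expectation is defined for all values of the first $t$ rows by integrating out the other rows. Taking $S=\emptyset$ shows that $V_t\le G_t$.

Changing the entries of one column $u$ changes $V_t$ by at most $\theta$. Indeed, adding $u$ to a minimizing set $S$ costs at most $\theta$ and removes all dependence on column $u$. It does not increase the conditional expectation, because the function $G$ constructed in the Appendix is increasing.

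Hence the function
$$\psi=\min\Big\{1,\ \max\big\{0,\ g^{-1}\max_tV_t-4\big\}\Big\}$$
changes by at most $\theta/g$ when one column is changed. The maximal inequality for nonnegative martingales gives
$$E\psi\le P(\max_tG_t\ge4g)\le1/4.$$

The columns remain independent under our conditioning. Reveal them one at a time, and write $\psi-E\psi=\sum_u d_u$ as a sum of martingale differences. Then $|d_u|\le\theta/g$, and $d_u$ has mean zero given all columns other than $u$. Since $G(\mathbf Y^{\{u\}})$ does not depend on column $u$, property (d) gives
$$E[G(\mathbf Y)\psi]-gE\psi=\sum_uE\big[\big(G(\mathbf Y)-G(\mathbf Y^{\{u\}})\big)d_u\big]\le\frac{I\theta}{g}=\frac g8 .$$
It follows that
$$Q(\max_tV_t\ge5g)\ \le\ E[G(\mathbf Y)\psi]/g\ \le\ 3/8. \tag{5}$$

*Step 4: A small pool of columns.* By (4) and (5), some outcome of positive probability has $G_\tau\ge6g$ and $V_\tau<5g$. Fix the first $\tau$ rows of this outcome, and a set $S$ attaining the minimum in $V_\tau$. Then
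$$|S|\le5g/\theta=40I/g\qquad\text{and}\qquad E[G(\mathbf Y)-G(\mathbf Y^S)\mid\mathcal F_\tau]\ge g.$$
By (c), the conditional probability that some member of $\mathcal K'$ meeting $S$ is full is at least $g$.

We now form a new instance on the last $m-\tau$ rows. Take each $K\in\mathcal K'$ that meets $S$ and whose entries in the fixed rows are all 1, and remove the fixed rows from it. Call the resulting family $\mathcal K''$. It has $S$ as a pool, and $P(A_{\mathcal K''})\ge g$.

For every completion of the fixed rows, $D\le D_{\mathcal K'}+1\le D_{\mathcal K''}+1$. Hence $\Phi_\tau\le e^\beta Ee^{\beta D_{\mathcal K''}}$. Together with (1) and (3), this gives
$$\Psi\ \le\ 2e^{2\beta}4^{\alpha}\,g^{\alpha}\,Ee^{\beta D_{\mathcal K''}}\ \le\ 3\,g^{\alpha}\,Ee^{\beta D_{\mathcal K''}}.$$

**Case 1:** Suppose $g\ge1/I$. Then $|S|\le40I^2$, so $\Psi\le3\,\Gamma(40I^2)$. Here $40I^2=640\,p^{-2}\log_2^2N$.

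**Case 2:** Suppose $g<1/I$. Then $|S|\le40/g^2$, and Lemma 1 gives $\Psi\le3g^{1/100}(80/g^3)^{1/300}\le6$. ∎

**Proof of Theorem 2:** If some member of $\mathcal K$ has no columns, then $D_{\mathcal K}=0$ and the claim is trivial. Otherwise the $n$ columns form a pool, so it suffices to bound $\Gamma(n)$.

Let $H=2^{20}p^{-4}$, and set $\gamma(z)=\max\{2,\Gamma(Hz^2)\}$ for $z\ge1$. If $z\ge2$, then
$$\log_2(Hz^2)\le\big(22+4\log_2(1/p)\big)\log_2z\le(15/p)\log_2z.$$
Since $640\cdot15^2\le2^{20}$ and $\Gamma$ is nondecreasing, Proposition 1 gives $\gamma(z)\le3\gamma(\log_2z)$.

If $1\le z<2$, then Lemma 1 gives $\gamma(z)\le\max\{2,(8H)^{1/300}\}\le1/p$. Starting from $z=n$, this range is reached in at most $\log^*n$ steps. Hence $\Gamma(n)\le\gamma(n)\le3^{\log^*n}/p$. ∎

## 4 Significance

Suppose that the null hypothesis is a specified $p$-noisy distribution, which may encode any structure already known to be in the data. An ordinary Monte Carlo test needs about $1/\delta$ simulated matrices to report a p-value of $\delta$. By Theorem 1, a single simulated matrix can certify an exponentially small p-value.

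**Corollary 2** *If $\mathbf Y$ and $\mathbf Y'$ have the same $p$-noisy distribution, then for every $t\ge0$,*
$$P\{M(\mathbf Y)\ge M(\mathbf Y')+2w+2t\}\le2e^{-pt/300}.$$

We next locate $M(\mathbf Y)$ in terms of the entry probabilities. For a block $T$, let $\pi(T)$ be the probability that $T$ is full. In an inhomogeneous matrix, the sum of $\pi(K)$ over all $k\times k$ blocks can be a poor bound, since many blocks may share one unlikely sub-block. It is then better to sum over sub-blocks.

**Definition:** A family $\mathcal T$ of blocks *covers* a family $\mathcal K$ if every member of $\mathcal K$ contains a member of $\mathcal T$. Its *cost* is $\sum_{T\in\mathcal T}\pi(T)$. Let $U(k)$ be the least cost of a cover of the $k\times k$ blocks, and let $\kappa=\max\{k:U(k)\ge1/2\}$.

The function $U$ is nonincreasing and $P(M(\mathbf Y)\ge k)\le U(k)$. Hence $\mu\le\kappa$.

**Theorem 3** *Let $\mathbf Y$ be $p$-noisy, and let $r\ge1$ be an integer with $pr\ge50\ln(2\mu+4r)$. Then*
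$$U(\mu+2r)\le4\,(2\mu+4r)^{-2r},\qquad\text{and hence}\qquad\mu\le\kappa<\mu+2r.$$

For an $n\times n$ matrix, $U(k)\le n^{2k}e^{-pk^2}$, so $\mu\le(2\ln n+1)/p$. For fixed $p$ we may therefore take $r=O(\log\log n)$. Theorems 1 and 3 then give the following.

**Corollary 3** *For each $p$ there is a constant $C$ such that, uniformly over $p$-noisy $n\times n$ matrices,*
$$P\{|M(\mathbf Y)-\kappa|\le C\log\log n\}\to1\qquad\text{as }n\to\infty.$$

The quantity $\kappa$ is an expectation threshold in the sense of Kahn and Kalai [7]. The theorem of Park and Pham [11] compares such thresholds with the truth after the entry probabilities are multiplied by a logarithmic factor. This gives no information when the probabilities are of constant order. Theorem 3 leaves the probabilities unchanged and gives up a few lines instead.

The proof uses one further lemma. Its proof combines the planting argument of Mossel, Niles-Weed, Sun and Zadik [10] with the classical device of minimizing a second moment over measures, as in Lyons [8]. Call a block $T$ *thick* if it has at least $r$ rows, at least $r$ columns, and $\pi(T)>0$.

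**Lemma 3** *Let $k=\mu+r$, and suppose that the family $\mathcal K_+$ of $k\times k$ blocks with $\pi(K)>0$ is nonempty. Then there are weights $f(T)\in[0,1]$, supported on thick sub-blocks of members of $\mathcal K_+$, such that*
$$\sum_Tf(T)^2\pi(T)\le16\qquad\text{and}\qquad\sum_{T\subseteq K}f(T)\ge1\quad\text{for every }K\in\mathcal K_+.$$

**Proof of Theorem 3:** Let $k=\mu+r$ and $L=2(k+r)\ge4$. We must cover the $(k+r)\times(k+r)$ blocks $W$, each of which has $L$ lines. Those with $\pi(W)=0$ cover themselves at no cost. If any others exist, then $\mathcal K_+$ is nonempty, and we take $f$ from Lemma 3.

Fix $W$ with $\pi(W)>0$. Choose $T_0\subseteq W$ to maximize $f(T)L^{-6|T|}$. The maximum is positive, so $T_0$ is thick. Delete $r$ rows and $r$ columns of $T_0$ from $W$, obtaining a block $K\in\mathcal K_+$. Since $T_0\not\subseteq K$,
$$\sum_{T\subseteq K}L^{-2|T\triangle T_0|}\le(1+L^{-2})^L-1<1.$$
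Hence some $T_1\subseteq K$ satisfies $f(T_1)\ge L^{-2(d+h)}$, where $d=|T_0\setminus T_1|\ge2r$ and $h=|T_1\setminus T_0|$. By the choice of $T_0$,
$$1\ge f(T_0)\ge f(T_1)L^{6(d-h)}\ge L^{4d-8h}.$$
Thus $d\le2h$ and $h\ge r$, and both $T_0$ and $T_1$ belong to $\mathcal T_h=\{T:f(T)\ge L^{-8h}\}$.

Put $J=T_0\cap T_1$. Each line of $T_1\setminus T_0$ crosses at least $r$ lines of $T_0\setminus T_1$. These crossings are distinct entries of $T_0\cup T_1$ that lie in neither $T_0$ nor $T_1$. Therefore
$$\pi(T_0\cup T_1)\le q^{rh}\,\pi(T_0)\pi(T_1)/\pi(J). \tag{6}$$

For any block $J$ with $\pi(J)>0$, let $\ell_h(J)$ be the sum of $\pi(T)/\pi(J)$ over all $T\in\mathcal T_h$ with $T\supseteq J$ and $|T\setminus J|\le2h$. By Lemma 3, $\mathcal T_h$ has cost at most $16L^{16h}\le L^{18h}$. Each of its members is counted for at most $(L+1)^{2h}\le L^{3h}$ blocks $J$. Hence
$$\sum_J\pi(J)\,\ell_h(J)\le L^{21h}. \tag{7}$$

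Cover $W$ by $J$ if $\ell_h(J)\ge L^{23h}$, and by $T_0\cup T_1$ otherwise. For a given $h$, the distinct blocks of the first kind cost at most $L^{-2h}$ in total, by (7). By (6) and (7), those of the second kind cost at most
$$q^{rh}\sum_{J:\ \ell_h(J)<L^{23h}}\pi(J)\,\ell_h(J)^2\ \le\ e^{-prh}L^{44h}\ \le\ L^{-2h}.$$
Summing over $h\ge r$ gives $U(k+r)\le4L^{-2r}<1/2$. ∎

For general families, union bounds cannot reach the precision of Theorem 2. Take a Bernoulli($1/2$) matrix with $n$ columns and $2^n$ groups of $2^n$ rows. Let $\mathcal K$ consist of the blocks that have all the columns and one row from each group. A block $T$ with $s$ rows lies in at most a fraction $2^{-ns}\le\pi(T)$ of the members of $\mathcal K$, so every cover costs at least 1.

Now fix any $t=\lfloor\log_2n\rfloor-3$ columns. Independently, each group has probability at least $e^{-n/4}$ of containing no row that is all 1s outside these columns. A Chernoff bound, summed over the choices of columns, shows that $D_{\mathcal K}>t$ with probability tending to 1.

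## 5 Conclusion

Independent noise makes the size of the largest square submatrix of 1s nearly deterministic, whatever matrix the noise is added to. An optimized union bound identifies that size up to a doubly logarithmic error. Significance analysis for frequent itemsets therefore extends from the i.i.d. null hypothesis to every null hypothesis with independent entries whose means are bounded away from 1.

The constants have not been optimized and are too large for direct numerical use. We do not know whether the $\log^*n$ term in Theorems 1 and 2 is necessary, and we conjecture that it is not. Error-tolerant itemsets, which may contain a fraction of 0s, are not covered by these results.

## 6 Appendix

The proof of Lemma 1 relies on the following fact.

**Fact 1:** *Let $x$ be a binary matrix with independent rows $x_1,\dots,x_m$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means at most $q$, independent of $x$, and let $\xi x$ be the matrix with rows $\xi_ix_i$. Let $B$ be an increasing set of matrices, and let $\rho(x)$ be the least number of rows of $x$ that must be changed to obtain a member of $B$. Then, with the convention $1/0=\infty$,*
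$$E\,q^{-\rho(x)}\le1/P(\xi x\in B).$$

**Proof:** We use induction on $m$, the case $m=0$ being trivial. For a value $\omega$ of the last row, let $B_\omega$ be the corresponding section of $B$. Let $b(\omega)$ be the probability that the first $m-1$ rows of $\xi x$ lie in $B_\omega$. Then $b(\mathbf 0)\le b(\omega)\le b(\mathbf 1)$, and we may assume $b(\mathbf 1)>0$.

To reach $B$, we may either keep the last row or replace it by $\mathbf 1$. The induction hypothesis, applied to $B_\omega$ and to $B_{\mathbf 1}$, gives
$$E\,q^{-\rho(x)}\le E\min\Big\{\frac1{b(x_m)},\frac1{q\,b(\mathbf 1)}\Big\}=\frac1{b(\mathbf 1)}\,E\frac1{c(x_m)},$$
where $c(\omega)=\max\{b(\omega)/b(\mathbf 1),\,q\}$.

Let $c_0=c(\mathbf 0)\ge q$ and $z=Ec(x_m)-c_0\ge0$. For $c\in[c_0,1]$ we have $1/c\le(1+c_0-c)/c_0$, and so $E[1/c(x_m)]\le(1-z)/c_0$. Conditioning on $\xi_m$ gives
$$P(\xi x\in B)\le b(\mathbf 1)(c_0+qz)\le b(\mathbf 1)\,c_0(1+z).$$
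Therefore $P(\xi x\in B)\,Eq^{-\rho(x)}\le1-z^2\le1$. ∎

**Proof of Lemma 1:** By transposing, assume that the pool consists of columns. For some column $u$ of the pool, the probability that a member of $\mathcal K$ containing $u$ is full is at least $P(A_{\mathcal K})/N$.

Let $x$ be $\mathbf Y$ without column $u$, and let $\xi_i=y_{iu}$. Let $B$ be the set of matrices in which $K\setminus\{u\}$ is full for some $K\in\mathcal K$ containing $u$. If such a $K$ is full in $\mathbf Y$, then $\xi_i=1$ on its rows, and so $\xi x\in B$. Moreover $D_{\mathcal K}\le1+\rho(x)$. By Fact 1,
$$E\,e^{pD_{\mathcal K}}\le E\,q^{-D_{\mathcal K}}\le\frac{N}{q\,P(A_{\mathcal K})}\le\frac{2N}{P(A_{\mathcal K})}.$$
Jensen's inequality gives the first claim. The second follows because $\alpha\ge1/300$. ∎

**Proof of Lemma 2:** For $s\ge0$, let $R_s$ be a random set that contains each column independently with probability $1-e^{-s}$. For a fixed matrix $y$, let $F_s(y)$ be the probability that some member of $\mathcal K'$ is full in $y^{R_s}$. Set
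$$\lambda=\ln(1/q)\ge p,\qquad j=\lceil\log_2(2N^2)\rceil\le4\log_2N,\qquad\sigma=\lambda/j,$$
and define
$$G(y)=\frac1\sigma\int_0^\sigma F_s(y)\,ds.$$
The function $G$ is increasing in $y$, and (b) is clear.

For (c), a member of $\mathcal K'$ that is full in $y^{R_s}$ is full in $y$. By hypothesis it then avoids $S$, so it is also full in $y^{R_s\cup S}$.

For (d), note that $F_s(y)$ is multilinear in the probabilities $e^{-s}$ with which the columns are retained. Differentiating gives the Margulis–Russo formula
$$-\frac{d}{ds}F_s(y)=\sum_u\big(F_s(y)-F_s(y^{\{u\}})\big),$$
in which every term is nonnegative. On integrating, we find that the sum in (d) equals $(F_0(y)-F_\sigma(y))/\sigma\le1/\sigma\le I$.

It remains to prove (a). For a row $v$ of the pool, let $A_v$ be the event that a member of $\mathcal K$ containing $v$ is full. Let $h_v$ be the conditional probability of $A_v$ given all rows other than $v$. Then $P(A_v,\ h_v<1/(2N^2))\le1/(2N^2)$. Since $A_{\mathcal K}=\bigcup_vA_v$,
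$$P\big(\max_vh_v\ge1/(2N^2)\big)\ \ge\ P(A_{\mathcal K})-\frac1{2N}\ \ge\ \frac{P(A_{\mathcal K})}2. \tag{8}$$

Resample row $v$ independently, and let $R$ be the set of columns in which the new row is 0. If a block $K\in\mathcal K$ containing $v$ is full in the new matrix, then $K\setminus\{v\}$ avoids $R$ and is full in $\mathbf Y$. It is therefore full in $\mathbf Y^R$. The set $R$ contains each column independently with probability at least $p=1-e^{-\lambda}$. Hence $h_v\le F_\lambda(\mathbf Y)$.

As in the argument of Bollobás and Thomason [4], $R_\lambda$ is distributed as the union of $j$ independent copies of $R_\sigma$, which gives $F_\lambda\le F_\sigma^{\,j}$. On the event in (8) we thus have $F_\sigma(\mathbf Y)^j\ge2^{-j}$, and so $G(\mathbf Y)\ge F_\sigma(\mathbf Y)\ge1/2$. This proves (a). ∎

**Proof of Lemma 3:** For a probability distribution $\nu$ on $\mathcal K_+$, let $\bar\nu(T)=\sum_{K\supseteq T}\nu(K)$ and
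$$\mathcal E(\nu)=\sum_{T\text{ thick}}\bar\nu(T)^2/\pi(T).$$
We first show that $\mathcal E(\nu)\ge1/16$.

Draw $K\sim\nu$ independently of $\mathbf Y$, and let $\mathbf Y^*$ be $\mathbf Y$ with the entries of $K$ set to 1. The law of $\mathbf Y^*$ has density
$$\Lambda(y)=\sum_{K'}\nu(K')\,1\{K'\text{ is full in }y\}/\pi(K')$$
with respect to the law of $\mathbf Y$. In particular, $\Lambda(\mathbf Y^*)>0$ almost surely and $P(\Lambda(\mathbf Y^*)\le1/4)\le1/4$.

Draw $K'$ with probability proportional to its term in $\Lambda(\mathbf Y^*)$. All zeros of $\mathbf Y$ in $K'$ lie in the block $K\cap K'$. If this block is not thick, then deleting fewer than $r$ lines makes $K'$ full in $\mathbf Y$, so that $M(\mathbf Y)>\mu$. Hence $K\cap K'$ is thick with probability at least $1/2$.

Given $K$, a fixed block $K'\in\mathcal K_+$ is full in $\mathbf Y^*$ with probability $\pi(K')/\pi(K\cap K')$. Therefore
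$$\frac14\ \le\ P\big(K\cap K'\text{ thick},\ \Lambda(\mathbf Y^*)>1/4\big)\ \le\ 4\sum_{K\cap K'\text{ thick}}\frac{\nu(K)\nu(K')}{\pi(K\cap K')}\ \le\ 4\,\mathcal E(\nu),$$
as claimed.

Now let $\nu$ minimize $\mathcal E$. For each $K\in\mathcal K_+$, the derivative of $\mathcal E$ at $\nu$ in the direction of the point mass at $K$ is nonnegative. This says that
$$\sum_{T\subseteq K,\ T\text{ thick}}\bar\nu(T)/\pi(T)\ \ge\ \mathcal E(\nu).$$
Set $f(T)=\min\{1,\ \bar\nu(T)/(\mathcal E(\nu)\pi(T))\}$ for thick $T$, and $f(T)=0$ otherwise. Then $\sum_{T\subseteq K}f(T)\ge1$ for every $K\in\mathcal K_+$, and $\sum_Tf(T)^2\pi(T)\le1/\mathcal E(\nu)\le16$. ∎
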